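\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normf}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\Xo}{X^{\circ}}
\newcommand{\Zo}{Z^{\circ}}
\newcommand{\Mo}{M^{\circ}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of rate-optimal node-robust\\ community detection near the KS threshold}
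\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the symmetric stochastic block model with $k$ communities, edge
probabilities $p>q$, and signal-to-noise ratio $C=(\sqrt{pn}-\sqrt{qn})^2$.
Ding, Hua, Lindberg, Steurer and Storozhenko showed that if
$C\gtrsim k^2\log k$ and an $\eta$ fraction of the nodes is corrupted, then
error $\exp(-C/k+O(\sqrt C))+\mathrm{poly}(k)\,\eta$ is attainable in
polynomial time. Their proof recursively bisects the graph with the help of
several sum-of-squares programs.

We give a short proof of their theorem. The algorithm solves one semidefinite
program and then runs majority voting. The analysis consists of three lemmas of
elementary linear algebra, a Chernoff bound for a single vertex, and the
standard spectral bound for random graphs. It also weakens the hypothesis to
$C\gtrsim k^2$, and it replaces $\mathrm{poly}(k)\,\eta$ by $O(\eta)$ for
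$\eta\lesssim 1/k$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The stochastic block model (SBM) \cite{HLL83} is the standard random graph
model with planted communities. We work with its symmetric balanced version.
Let $k\ge2$ divide $n$, let $d>0$ and $\e\in(0,1]$, and split $[n]$ into hidden
communities $V_1,\dots,V_k$ of size $m=n/k$. Each pair of distinct vertices
forms an edge independently, with probability
\[
 p=\Bigl(1+\bigl(1-\tfrac1k\bigr)\e\Bigr)\frac dn\le 1
 \quad\text{inside a community,}\qquad
 q=\Bigl(1-\frac\e k\Bigr)\frac dn
 \quad\text{across communities.}
\]
All our statements hold for every fixed partition, and hence for a random one.
The \emph{error} of a labeling is the fraction of vertices that it
misclassifies, minimized over permutations of the labels.

\paragraph{Minimax error rate.}
Put $C=(\sqrt{pn}-\sqrt{qn})^2$, which is of order $\e^2d$. Zhang and Zhou
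\cite{ZZ16} proved that the best possible expected error is
$\exp(-(1\pm o(1))C/k)$ as $C/(k\log k)\to\infty$. Their estimator is not
efficient. For efficient algorithms, the natural benchmark is the
Kesten--Stigum (KS) threshold $\e^2d=k^2$.

\paragraph{Node robustness.}
In an \emph{$\eta$-corruption}, an adversary who knows the graph and the
communities selects at most $\eta n$ vertices and rewires their edges at will
\cite{AJK22}. Liu and Moitra \cite{LM22} attained the minimax rate in this
model when $C$ exceeds a large power of $k$. Ding, Hua, Lindberg, Steurer and
Storozhenko \cite{DHLSS} lowered the requirement to $C\gtrsim k^2\log k$. They
use separate sum-of-squares programs to initialize, to verify clusters, to boost
bisections and to boost the final labeling, and they run the first three inside
a recursion.

\begin{question}
Is there an elementary proof that the minimax rate can be attained efficiently
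and robustly near the KS threshold?
\end{question}

\subsection{Results}

We give such a proof. As in \cite{DHLSS}, the algorithm is told $d,\e,k$ and
$\eta$.

\begin{theorem}[Main theorem]\label{thm:main}
There are a universal constant $K$ and a deterministic polynomial-time algorithm
with the following guarantee. Suppose that $\e^2d\ge Kk^2$ and
$\eta\le1/(Kk)$. Then the largest error of the algorithm over all
$\eta$-corruptions of the sampled graph is at most
\[
 \exp\Bigl(-\frac Ck+O(\e\sqrt d)\Bigr)+O(\eta),
\]
both in expectation and with probability at least $1-3e^{-\e\sqrt d}$.
\end{theorem}

This contains both forms of the main theorem of \cite{DHLSS}. If
$\eta>1/(Kk)$, then every labeling has error at most $Kk\eta$. So the bound
holds for all $\eta$ with $O(k\eta)$ in place of $O(\eta)$, which gives their
Theorem~1.3 on the expected error. Their Theorem~5.7 asks for the exponent
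$-(1-o(1))C/k$, with $o(1)$ understood as $C\to\infty$, and for failure
probability $e^{-\Omega(k)}+1/\mathrm{poly}(n)$. Our failure probability is at
most $3e^{-k\sqrt K}$, and our exponent is $-(1-O(k/\sqrt C))\,C/k$. Under their
hypothesis $C\gtrsim k^2\log k$, we have $k/\sqrt C=O(1/\sqrt{\log C})=o(1)$.
We do not need their assumptions that $k\le n^{0.001}$, that $d=o(n)$, and that
$k$ is a power of two.

\paragraph{Open problem.}
The authors of \cite{DHLSS} ask whether the factor $\log k$ can be removed.
Theorem~\ref{thm:main} gives the minimax exponent whenever $C/k^2\to\infty$. At
$\e^2d=Kk^2$ it gives a $1-O(K^{-1/2})$ fraction of that exponent. We do not
address whether this loss can be made $o(1)$ for fixed $K$ and growing $k$.

\subsection{Previous work}

\paragraph{Semidefinite programming.}
Without node corruptions, Fei and Chen \cite{FC19} showed that a semidefinite
program (SDP) has error $\exp(-\Omega(C/k))$ once $C\gtrsim k^2$. The row-sum
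constraints that we use appear in the SDP of Amini and Levina \cite{AL18}.

\paragraph{Majority voting.}
Refining a rough labeling by local votes is the usual route to sharp rates
\cite{YP16,GMZZ17}. Lu and Zhou \cite{LZ16} proved that iterated voting
converges geometrically if the initial error is small \emph{in every
community}, and they obtained such a start for $C\gtrsim k^3$. Our boosting
lemma is an argument of this kind. Guo, Fang and Lu \cite{GFL26} combine one
SDP, an $\ell_1$ clustering of its rows, and $O(\log n)$ rounds of voting to get
exact recovery in uncorrupted graphs with $k=\Theta(\log n)$. Our algorithm has
the same outline.

\paragraph{Robust algorithms.}
Deleting vertices until a spectral bound holds is the approach of \cite{AJK22}
for density estimation, and of Ivkov and Schramm \cite{IS25} for approximate
message passing. Convex relaxations of the deletion mask appear in \cite{LM22},
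through the trace norm, and in \cite{DdHS23,DHLSS}, through sum-of-squares. For
two communities and a small fraction of corrupted edges, Hopkins et al.\
\cite{HHMRS26} approach the optimal accuracy everywhere above the KS threshold.
For general $k$, we know of no earlier proof of the theorem of \cite{DHLSS}
other than the original one.

\subsection{Organization}

Section~\ref{sec:tech} explains the ideas, and Section~\ref{sec:prelim} fixes
notation. Section~\ref{sec:stat} proves the two properties of the random graph
that we need. Section~\ref{sec:framework} states the algorithm and a
deterministic guarantee for it. Sections~\ref{sec:init}--\ref{sec:boost} analyze
its three steps, and Section~\ref{sec:final} deduces Theorem~\ref{thm:main}.

\section{Techniques}\label{sec:tech}

After shifting and scaling, the adjacency matrix becomes $M=\Xo+\text{noise}$,
where $\Xo$ is the $0/1$ matrix indicating pairs in the same community. The
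signal $\Xo$ has spectral norm $m$. Outside a few bad rows and columns, the
noise has spectral norm $\lambda\approx mk/(\e\sqrt d)$. So the condition
$\e^2d\gg k^2$ says that $\lambda\ll m$.

\paragraph{Cleaning the matrix once.}
We look for a positive semidefinite mask $W$ with few small diagonal entries,
such that the entrywise product $M\odot W$ is spectrally close to a fractional
community matrix $X$. By an inequality of Schur, such a mask cannot increase a
spectral norm. The same inequality shows that, on the vertices with
$W_{ii}\ge5/6$, the mask cannot decrease a spectral norm by more than a factor
of two. So we can delete the other vertices and discard the mask. Corrupted
vertices may survive, but the remaining matrix is within $O(\lambda)$ of $\Xo$,
and this limits how many votes they can change.

\paragraph{Keeping the spectral norm.}
The program also gives $\norm{X-\Xo}=O(\lambda)$. Testing this on the indicator
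vector of a community shows that some row of $X$ is within $\ell_1$-distance
$O(\lambda)$ of that vector. Thus \emph{every} community has an accurate seed.

\paragraph{Voting.}
As long as every community is known up to $O(\lambda)$ vertices, most vote
counts are within $O(\lambda)$ of the counts given by the true labels in the
uncorrupted graph. The exceptions number at most half the current mistakes, plus
a constant per bad vertex. Iterating, we are left with the vertices whose true
margin is $O(\lambda)$, and a first moment bound counts these.

\paragraph{Comparison with \cite{DHLSS}.}
The initialization in \cite[Section~6]{DHLSS} also compares two solutions in
spectral norm on their common uncorrupted vertices, and we borrow that step. It
then passes to the Frobenius norm, which allows entire communities to be lost.
Sections~7--10 of \cite{DHLSS} repair this by verification and recursive
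bisection, which is where their factor $\log k$ arises. Our seeds make the
repair unnecessary. Also, both \cite{LM22} and \cite{DHLSS} encode voting as
constraints of a convex program, whose feasibility rests on concentration bounds
that are uniform over vertex sets. We run the votes directly and need no such
bounds.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notation.}
All implied constants are universal. We write $\norm\cdot$ for the Euclidean and
spectral norms, $\normf\cdot$ for the Frobenius norm, and $\norm\cdot_1$ for the
sum of the absolute values of all entries. The entrywise product is $\odot$, and
$J$ is the all-ones matrix. For $S\subseteq[n]$ let
$R_S=R\odot\one_S\one_S^\top$, so that $\norm{R_S}\le\norm R$. We often use that
\begin{equation}\label{eq:norms}
 \norm U^2\le\normf U^2\le\norm U_1
 \qquad\text{if all entries of $U$ lie in $[-1,1]$.}
\end{equation}

\begin{fact}[Schur \cite{Sch11}]\label{fact:schur}
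If $W\succeq0$, then $\norm{R\odot W}\le\norm R\cdot\max_iW_{ii}$ for every
matrix $R$.
\end{fact}

\begin{proof}
Write $W=\sum_jh_jh_j^\top$. For unit vectors $u$ and $v$,
\[
 u^\top(R\odot W)v=\sum_j(u\odot h_j)^\top R\,(v\odot h_j)
 \le\frac{\norm R}2\sum_j\bigl(\norm{u\odot h_j}^2+\norm{v\odot h_j}^2\bigr)
 =\norm R\sum_i\frac{u_i^2+v_i^2}2\,W_{ii}.\qedhere
\]
\end{proof}

\paragraph{Stochastic block model.}
Let $z_a=\one_{V_a}$, let $\Zo$ be the $n\times k$ matrix with columns
$z_1,\dots,z_k$, and let $\Xo=\sum_az_az_a^\top$. The matrix $\Xo$ belongs to
\[
 \mathcal X=\{X\in[0,1]^{n\times n}: X=X^\top,\ X\one=m\one\}.
\]
Since all rows and columns sum to $m$,
\begin{equation}\label{eq:delete}
 \norm{X-X_S}_1\le2m(n-|S|)
 \qquad\text{for all $X\in\mathcal X$ and $S\subseteq[n]$.}
\end{equation}
Let $A$ be the adjacency matrix of the uncorrupted graph. We normalize any
adjacency matrix $G$ by
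\begin{equation}\label{eq:normalize}
 M(G)=\frac{G+pI-qJ}{p-q}=\Xo+\frac n{\e d}\,(G-\E A).
\end{equation}
From $d/2\le qn\le d\le pn\le2d$ and $C=(\e d)^2/(\sqrt{pn}+\sqrt{qn})^2$ we get
\begin{equation}\label{eq:C}
 \e^2d/6\le C\le\e^2d\le d.
\end{equation}

\begin{definition}[Weak vertex]
A vertex $i\in V_a$ is \emph{$\tau$-weak} in a matrix $N$ if
$(Nz_a)_i-(Nz_b)_i\le\tau$ for some $b\ne a$.
\end{definition}

\section{Statistical properties of the SBM}\label{sec:stat}

The minimax exponent comes from the usual Chernoff bound for one vertex, as in
\cite{ZZ16}.

\begin{lemma}[Weak vertices are rare]\label{lem:weak}
For $\tau\ge0$, each vertex is $\tau$-weak in $M(A)$ with probability at most
$k\exp(1-C/k+\tau\e^2d/n)$.
\end{lemma}

\begin{proof}
Let the vertex lie in $V_a$ and have $D_b$ neighbors in $V_b$. If it is
$\tau$-weak, then $D_a-D_b\le\tau\e d/n$ for some $b\ne a$. Put
$\theta=\frac12\log\frac pq\le\frac{p-q}{2q}\le\e$. The variables $D_a$ and
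$D_b$ are independent binomials, so
\[
 \E e^{-\theta(D_a-D_b)}
 \le\exp\bigl((m-1)p(e^{-\theta}-1)+mq(e^\theta-1)\bigr)
 \le\exp\bigl(1-m(\sqrt p-\sqrt q)^2\bigr)=e^{1-C/k}.
\]
Apply Markov's inequality and sum over $b$.
\end{proof}

The only probabilistic result that we quote is the spectral concentration of
uncorrupted random graphs. Part~(a) below is a form of the Feige--Ofek theorem,
which \cite{LM22,DHLSS} also quote. Part~(b) serves only to make the failure
probability exponentially small in $d$ for dense graphs.

\begin{fact}\label{fact:spectral}
There is a universal constant $c$ such that the following holds. Let $A$ be the
adjacency matrix of a random graph on $[n]$ with independent edges of
probabilities $p_{ij}$, and let $\Delta=n\max p_{ij}$.
\begin{enumerate}
\item[(a)] \textup{\cite[Theorem~2.1]{LLV17}} With probability at least $1-1/n$,
every $A'$ obtained from $A$ by deleting the edges at a set of at most
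$10n/\Delta$ vertices satisfies
$\norm{A'-\E A}\le c(\sqrt\Delta+\sqrt{\Delta'})$, where $\Delta'$ is the
maximum degree of $A'$.
\item[(b)] \textup{\cite[Corollary~3.12 and Remark~3.13]{BvH16}} For all
$u\ge0$, we have $\norm{A-\E A}\le c\sqrt\Delta+u$ with probability at least
$1-ne^{-u^2/c}$.
\end{enumerate}
\end{fact}

\begin{corollary}[Spectral bound]\label{cor:spectral}
There is a universal constant $\chi\ge3$ such that the following holds for
$d\ge1$, with probability at least $1-2e^{-d}$. There is an adjacency matrix
$A'$ that differs from $A$ in at most $e^{-d}n$ rows and satisfies
$\norm{A'-\E A}\le\chi\sqrt d$.
\end{corollary}

\begin{proof}
Obtain $A'$ by deleting the edges at all vertices of degree above $20d$. A
vertex of degree $D>20d$ affects $1+D\le e^{2D-20d}$ rows. So the expected
number of changed rows is at most $n\exp(2d(e^2-1)-20d)\le e^{-2d}n$. By
Markov's inequality, at most $e^{-d}n$ rows change, except with probability
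$e^{-d}$. Note that $\Delta\le2d$. If $d\le\log n$, apply (a), using
$e^{-d}n\le10n/\Delta$ and $1/n\le e^{-d}$. If $d>\log n$, then $e^{-d}n<1$ and
so $A'=A$. In this case apply (b) with $u=\sqrt{2cd}$, using
$ne^{-2d}\le e^{-d}$.
\end{proof}

\section{Algorithmic framework and results}\label{sec:framework}

\begin{algorithm}[Robust recovery]\label{alg}\mbox{}\\
\textbf{Input:} A symmetric matrix $M\in\R^{n\times n}$, the number $k$, a noise
level $\lambda>0$, and an integer $t\ge0$.
\begin{enumerate}
\item \textbf{Initialization.} Up to additive error $\lambda/4$, minimize
$\norm{M\odot W-X}$ over $X\in\mathcal X$ and symmetric $W$ subject to
\begin{equation}\label{eq:sdp}
 W\succeq ww^\top\quad\text{and}\quad\Tr W\ge n-t,
 \qquad\text{where } w=(W_{11},\dots,W_{nn})^\top.
\end{equation}
Let $S=\{i:w_i\ge5/6\}$.

\item \textbf{Seeds.} Accept a row $y$ of $X$ if
$y^\top Xy\ge m^2-15\lambda m$. Greedily choose a maximal family of accepted
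rows with pairwise $\ell_1$-distances greater than $m$. Call them
$y_1,\dots,y_k$. (If there are not exactly $k$, output any labeling.)

\item \textbf{Voting.} Let $Y$ have columns $y_1,\dots,y_k$. Repeat
$\lceil\log_2n\rceil+1$ times:
\begin{enumerate}
\item Give each vertex $i$ a label $a$ that maximizes $(M_SY)_{ia}$. Let
$\hat z_a$ be the indicator vector of label $a$.
\item For each $a$, set column $a$ of $Y$ to $\hat z_a$ if
$\norm{\hat z_a-y_a}_1\le80\lambda$, and to $y_a$ otherwise.
\end{enumerate}
\end{enumerate}
\textbf{Output:} The last labeling.
\end{algorithm}

The constraint $W\succeq ww^\top$ is equivalent to
$\bigl(\begin{smallmatrix}1&w^\top\\w&W\end{smallmatrix}\bigr)\succeq0$, so
Step~1 is an SDP and the algorithm runs in polynomial time.\footnote{Within its
affine hull, the feasible set contains a ball of radius $1/\mathrm{poly}(n)$
around $X=J/k$ and $W=\alpha^2J+\alpha(1-\alpha)I$, where $\alpha=1-1/(2n)$. (If
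$t=0$, then $W=J$ is forced and only $X$ varies.) So the ellipsoid method
\cite{GLS88} returns an exactly feasible point of the required accuracy.}
Its guarantee involves no randomness.

\begin{theorem}[Deterministic recovery]\label{thm:det}
Let $\lambda\le m/100$ and $4mt\le\lambda^2$. Suppose that there are a matrix
$\Mo$ and a set $H$ of at least $n-t$ vertices such that
\[
 \norm{\Mo-\Xo}\le\lambda\qquad\text{and}\qquad M_H=\Mo_H.
\]
If at most $f$ vertices of $H$ are $1000\lambda$-weak in $\Mo$, then
Algorithm~\ref{alg} misclassifies at most $2f+21t$ vertices.
\end{theorem}

The next three sections prove this theorem, and they assume its hypotheses
throughout.

\section{Robust initialization}\label{sec:init}

\begin{lemma}\label{lem:init}
After Step~1, we have $n-|S|\le6t$, $\norm{X-\Xo}\le5\lambda$, and
$\norm{M_S-\Xo}\le20\lambda$.
\end{lemma}

\begin{proof}
The constraints \eqref{eq:sdp} imply $W\succeq0$ and $w_i\ge w_i^2$. Hence
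$w_i\in[0,1]$ and $|W_{ij}|\le1$. Since $\sum_i(1-w_i)\le t$, the first claim
follows.

The pair $(\Xo,\one_H\one_H^\top)$ is feasible. By \eqref{eq:norms} and
\eqref{eq:delete}, its value is
$\norm{\Mo_H-\Xo}\le\lambda+\sqrt{2mt}\le\frac74\lambda$. So the computed pair
satisfies $\norm{M\odot W-X}\le2\lambda$. Moreover, the mask barely changes
$\Xo$:
\[
 \normf{\Xo-\Xo\odot W}^2
 \le2\sum_a\sum_{i,j\in V_a}(1-W_{ij})
 \le2\sum_a\bigl(m^2-\iprod{w,z_a}^2\bigr)
 \le4m\sum_a\bigl(m-\iprod{w,z_a}\bigr)\le4mt\le\lambda^2.
\]
With $R=M-\Xo$ and $Q=X-\Xo$, these two bounds give
\begin{equation}\label{eq:RQ}
 \norm{R\odot W-Q}\le3\lambda.
\end{equation}
By Fact~\ref{fact:schur}, $\norm{R_H\odot W}\le\norm{R_H}\le\lambda$. So
restricting \eqref{eq:RQ} to $H$ gives $\norm{Q_H}\le4\lambda$. Applying
\eqref{eq:delete} to $X$ and $\Xo$, and then \eqref{eq:norms}, gives
$\norm{Q-Q_H}\le\sqrt{4mt}\le\lambda$. Hence $\norm Q\le5\lambda$, which is the
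second claim.

Now \eqref{eq:RQ} gives $\norm{R\odot W}\le8\lambda$, and it remains to remove
the mask. For $i\in S$ we have $w_i\ge\frac56$ and $w_i-w_i^2\le\frac5{36}$.
Split $W=ww^\top+(W-ww^\top)$ and apply Fact~\ref{fact:schur} to
$(W-ww^\top)_S\succeq0$. This yields
\[
 8\lambda\ge\norm{R_S\odot W}
 \ge\norm{\mathrm{diag}(w)\,R_S\,\mathrm{diag}(w)}-\tfrac5{36}\norm{R_S}
 \ge\bigl(\tfrac{25}{36}-\tfrac5{36}\bigr)\norm{R_S}.
\]
Thus $\norm{R_S}\le15\lambda$. By \eqref{eq:norms} and \eqref{eq:delete},
$\norm{M_S-\Xo}\le\norm{R_S}+\sqrt{12mt}\le20\lambda$.
\end{proof}

\section{Identifying a seed for every community}\label{sec:seeds}

\begin{lemma}\label{lem:seeds}
Step~2 chooses exactly $k$ rows. After renumbering the communities,
$\norm{y_a-z_a}_1\le40\lambda$ for every $a$.
\end{lemma}

\begin{proof}
Every row $y$ of $X$ lies in $[0,1]^n$ and has sum $m$, so $\norm y^2\le m$.
Since $\norm{X-\Xo}\le5\lambda$,
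\begin{equation}\label{eq:test}
 \Bigl|y^\top Xy-\sum_a\iprod{y,z_a}^2\Bigr|\le5\lambda m.
\end{equation}
Call $y$ \emph{close to $a$} if $\iprod{y,z_a}\ge m-20\lambda$. In that case
$\norm{y-z_a}_1=2(m-\iprod{y,z_a})\le40\lambda$.

Every accepted row is close to some $a$, because \eqref{eq:test} gives
\[
 m\max_a\iprod{y,z_a}\ge\sum_a\iprod{y,z_a}^2\ge m^2-20\lambda m.
\]
Conversely, fix $a$. Since $z_a^\top Xz_a\ge m^2-5\lambda m$, some row $y$
indexed by $V_a$ has $\iprod{y,z_a}\ge m-5\lambda$. This row is close to $a$. It
is accepted, because \eqref{eq:test} gives
$y^\top Xy\ge(m-5\lambda)^2-5\lambda m\ge m^2-15\lambda m$.

Two rows close to the same community are at distance at most $80\lambda<m$. Two
rows close to different communities are at distance at least
$2m-80\lambda>m$. So a maximal family has exactly one row for each community.
\end{proof}

\section{Boosting via majority voting}\label{sec:boost}

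\begin{lemma}\label{lem:votes}
Let $\norm{N-\Xo}\le20\lambda$, and let every column of
$U\in[-1,1]^{n\times k}$ have $\ell_1$-norm at most $120\lambda$. Then at most
$\norm U_1/4$ entries of $NU$ exceed $160\lambda$ in absolute value.
\end{lemma}

\begin{proof}
All entries of $\Xo U$ are at most $120\lambda$ in absolute value. Since
$\normf{(N-\Xo)U}^2\le(20\lambda)^2\norm U_1$, at most $\norm U_1/4$ entries of
$(N-\Xo)U$ exceed $40\lambda$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Number the communities as in Lemma~\ref{lem:seeds}. Let $r_\ell$ be the number
of wrong labels in round $\ell$, and put $r_0=n$. After $\ell\ge0$ rounds,
\begin{equation}\label{eq:invariant}
 \text{every column of $Y-\Zo$ has $\ell_1$-norm at most $120\lambda$,}
 \qquad\text{and}\qquad\norm{Y-\Zo}_1\le2r_\ell.
\end{equation}
The first part holds because column $a$ of $Y$ stays within $80\lambda$ of
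$y_a$. The second is clear for $\ell=0$. For $\ell\ge1$ we have
$\sum_a\norm{\hat z_a-z_a}_1=2r_\ell$, and falling back to a seed only helps: it
happens only if $\norm{\hat z_a-z_a}_1>40\lambda\ge\norm{y_a-z_a}_1$.

Let $B$ be the complement of $H\cap S$, so that $|B|\le7t\le\lambda$. Let $U$
agree with $\Zo$ on the rows in $B$ and vanish elsewhere. The matrices $M_S$ and
$\Mo$ agree at every entry $(i,j)$ with $i,j\notin B$. Therefore, on the rows
outside $B$,
\[
 M_SY-\Mo\Zo=M_S(Y-\Zo)+M_SU-\Mo U.
\]
By Lemma~\ref{lem:init} and \eqref{eq:invariant}, Lemma~\ref{lem:votes} applies
to each of the three products on the right. So for all but $(r_\ell+|B|)/2$
vertices $i\notin B$, row $i$ of $M_SY$ is entrywise within $480\lambda$ of row
$i$ of $\Mo\Zo$. Such a vertex is labeled correctly in round $\ell+1$, unless it
is $1000\lambda$-weak in $\Mo$. Hence
\[
 r_{\ell+1}\le f+\tfrac32|B|+\tfrac12r_\ell.
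\]
It follows that $r_\ell\le2f+21t+2^{-\ell}n$. We may take $f$ to be an integer,
and in the last round $2^{-\ell}n<1$.
\end{proof}

\section{Robust optimal recovery}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $s=\e\sqrt d\ge k\sqrt K$. Given the corrupted adjacency matrix $G$, run
Algorithm~\ref{alg} with
\[
 M=M(G),\qquad t=\lfloor(\eta+e^{-d})n\rfloor,\qquad
 \lambda=\max\{\chi n/s,\ 2\sqrt{mt}\}.
\]
We have $t/m\le k\eta+k/d\le2/K$. So $\lambda/m\le\chi/\sqrt K\le10^{-5}$ if $K$
is large enough.

Let $f$ be the number of $1000\lambda$-weak vertices in $M(A)$. By
Lemma~\ref{lem:weak},
\[
 \E f\le\rho n,\qquad\text{where}\quad
 \rho=k\exp(1-C/k+1000\lambda s^2/n).
\]
Suppose that the event of Corollary~\ref{cor:spectral} holds. Let $\Mo=M(A')$,
and let $H$ consist of the uncorrupted vertices whose rows in $A$ and $A'$
agree. Then $|H|\ge n-t$ and $M_H=\Mo_H$, and \eqref{eq:normalize} gives
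$\norm{\Mo-\Xo}\le\chi n/s\le\lambda$. A vertex of $H$ is weak in $\Mo$ exactly
when it is weak in $M(A)$. By Theorem~\ref{thm:det}, the error is at most
$(2f+21t)/n$, whichever corruption was chosen.

So the largest error has expectation at most $2\rho+21t/n+2e^{-d}$. By Markov's
inequality, it is at most $2e^s\rho+21t/n$ with probability at least
$1-e^{-s}-2e^{-d}\ge1-3e^{-s}$. We have $t/n\le\eta+e^{-d}$, and
$e^{-d}\le e^{-C/k}$ by \eqref{eq:C}. It therefore suffices to prove
\begin{equation}\label{eq:goal}
 e^s\rho\le\exp(-C/k+O(s))+28\,t/n.
\end{equation}
Since $1+\log k\le s$, we have $e^s\rho\le\exp(-C/k+2s+1000\lambda s^2/n)$. If
$\lambda=\chi n/s$, this proves \eqref{eq:goal}. Otherwise $2\sqrt{mt}>n/s$,
which means that $t/n>1/(4x)$ for $x=s^2/k$. In terms of $x$,
\[
 C/k\ge x/6,\qquad 2s\le2x/\sqrt K\le x/100,\qquad
 1000\lambda s^2/n=1000(\lambda/m)\,x\le x/100.
\]
Hence $e^s\rho\le e^{-x/7}\le7/x\le28\,t/n$, which again proves
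\eqref{eq:goal}.
\end{proof}

\end{document}
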